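\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{remark}{{\it Remark}}[section]
\newcommand{\tra}[1]{\,{\vphantom{#1}}^{\textsc{t}}\!{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bU}{\mathbb{U}}

\begin{document}

\title{Resonances of Discrete Euler-Lagrange Equations. Bands and Continued Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing the velocity of a harmonic oscillator by a truncated scale derivative gives a Dirichlet problem which is singular at finitely many frequencies. We find where these frequencies accumulate as the time step tends to 0, for all two-sided operators which are real or have three terms. For a real operator whose symbol has only simple zeros on the unit circle, the limit set is swept out by the spectrum of an explicit magnetic quantum graph, and we decide when it contains intervals. For the oscillatory three-term operators, Cresson's among them, it is governed by the continued fraction of a number $\alpha$. It is discrete if and only if $\alpha$ is rational, it accumulates at no frequency other than the classical resonances if and only if $\alpha$ is rational or quadratic, and it contains every frequency for almost all $\alpha$.
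\end{abstract}

\section{Introduction}

A lagrangian can be evaluated along a curve without velocity if $\dot x(t)$ is replaced by a scale derivative
\begin{equation}
\Box_\varepsilon x(t)=\frac1\varepsilon\sum_{j=-N_-}^{N_+}\gamma_j\,x(t+j\varepsilon),\qquad t\in[a,b],
\label{box}
\end{equation}
in which the terms with $t+j\varepsilon\notin[a,b]$ are dropped. Cresson \cite{Cre} used one complex three-term operator. Ryckelynck and Smoch \cite{RS1} introduced the general truncated form and derived its discrete Euler-Lagrange equations, written D.E.L. below. For the harmonic oscillator $\frac12\dot x^2-\frac12\omega^2x^2$ they read
\begin{equation}
\Box_{-\varepsilon}\Box_\varepsilon x=\omega^2x,
\label{del}
\end{equation}
where $\Box_{-\varepsilon}$ is the transposed operator, obtained by writing $x(t-j\varepsilon)$ for $x(t+j\varepsilon)$.

In \cite{RS2} the Dirichlet problem for D.E.L. is studied under non-resonance hypotheses. The main theorem there concerns the symmetric difference and excludes a countable set of frequencies. We ask which frequencies have to be excluded for other operators. Take $b-a=1$ and $\varepsilon=1/M$. The classical problem is resonant for $\omega\in\pi\mathbb{N}^\star$. Our object is the set $\cR$ of all $\omega>0$ which are limits of resonant frequencies of (\ref{del}) along some sequence $M\to\infty$.

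The answer depends on the arithmetic of the zeros of $\sigma(z)=\sum\gamma_jz^j$ on the unit circle. Consider first the three-term operators with a non-real zero $e^{\pm i\pi\alpha}$. With the symmetric difference, they form the oscillatory family singled out in \cite{RS1,RS2}. Theorem \ref{three} expresses $\cR$ through the limit points of $q(q\alpha-p)$, where $p,q$ are integers. Rational, quadratic and generic values of $\alpha$ give three different pictures, and in the generic one every frequency belongs to $\cR$. For real operators of any length, Theorem \ref{real} computes $\cR$ and shows that it is either discrete or of positive lower density, with an exact criterion. In particular, suppose that $N_-=N_+$ and that all the zeros lie on the circle, as the pseudo-periodicity hypothesis of \cite{RS2} requires when it holds for all small $\varepsilon$. Then, in both classes, \emph{$\cR$ is discrete if and only if the zeros are distinct roots of unity}.

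Several tools are borrowed. We use normal modes as in Kreiss \cite{Kre}, and slowly modulated parasitic modes as in Hairer and Lubich \cite{HL}. The form of our secular equation is that of Kottos and Smilansky \cite{KS}, and the use of a torus flow to study bands follows Band and Berkolaiko \cite{BB}. The closest work on difference schemes that we know is by Bernier \cite{Ber}, who controls Diophantine resonances of compact schemes in order to prove that almost all of them converge. Our question also concerns the small singular values of banded Toeplitz matrices. Their orders of magnitude are discussed in \cite{BG}, sharp constants for a single zero in \cite{BW}, and nonnegative symbols with several zeros in \cite{Geb}. To our knowledge, the asymptotics for non-symmetric matrices with several simple zeros, given in Corollary \ref{toep}, are new.

Section 2 fixes the notation. Section 3 reduces the determinant of D.E.L. to that of a system of differential equations. Three-term operators are treated in Section 4 and real operators in Section 5. Section 6 contains two examples and the questions left open.

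\section{Preliminaries}

We take $[a,b]=[0,1]$ and $\varepsilon=1/M$. For another interval, replace $\omega$ by $(b-a)\omega$. Operators are two-sided, which means that $N_\pm\geq1$ and $\gamma_{-N_-}\gamma_{N_+}\neq0$. They satisfy $\sigma(1)=0$ and $\sigma'(1)=1$. An operator is real if all $\gamma_j$ are real.

Let $\bU$ be the unit circle and $\cZ$ the set of zeros of $\sigma$ on $\bU$. Put $m=|\cZ|$ and $c_\zeta=\zeta\sigma'(\zeta)$ for $\zeta\in\cZ$. Counting multiplicities, let $\sigma$ have $n_-$ zeros $\xi$ with $0<|\xi|<1$ and $n_+$ zeros with $|\xi|>1$. We set
\[
\kappa_\pm=N_\pm-n_\pm,\qquad \beta_-(z)=\prod_{|\xi|<1}(1-\xi/z),\qquad \beta_+(z)=\prod_{|\xi|>1}(1-z/\xi).
\]
If the zeros in $\cZ$ are simple, then $\kappa_-+\kappa_+=m$. Let $\mathbf{z}=\mathrm{diag}(\zeta)_{\zeta\in\cZ}$, and let $\bG$ be the closure of $\{\mathbf{z}^n:n\in\mathbb{Z}\}$. Each element of this compact group is a limit point of $\mathbf{z}^n$ as $n\to+\infty$. The group is finite exactly when $\cZ$ consists of roots of unity.

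We impose (\ref{del}) at every $t\in]0,1[$, together with $x(0)=x(1)=0$. The problem splits into one square system for each grid $(t_0+\varepsilon\mathbb{Z})\cap[0,1]$. (The shooting procedure of \cite[Section 3]{RS2} selects the equations near the end points differently.) We write $\nu=1$ for the \emph{Dirichlet grid}, which contains $0$ and $1$, and $\nu=0$ for any other grid. With $n=M-1+\nu$, the system is $\tra{T}Tx=(\omega/M)^2x$, where
\[
T=(\gamma_{l-j}),\qquad\mbox{with rows }0\leq j\leq n\mbox{ and columns }\nu\leq l\leq n-\nu .
\]
Let $\cR^\nu_M$ be the set of $\omega\in\mathbb{C}$ for which it has a nonzero solution. We define
\[
\cR^\nu=\{\omega>0:\ \liminf_{M\to\infty}\mathrm{dist}(\omega,\cR^\nu_M)=0\},\qquad \cR=\cR^0\cup\cR^1.
\]
When $\tra{T}T$ is real, $\omega\notin\cR^\nu$ says that $(M^2\tra{T}T-\omega^2)^{-1}$ stays bounded in Euclidean operator norm for large $M$. In other words, the forced oscillator is stable. A subset of $]0,\infty[$ is called discrete if it has no accumulation point in $]0,\infty[$.

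\section{A limit problem for D.E.L.}

In this section the $\gamma_j$ are complex, the zeros in $\cZ$ are simple, and $\nu$ is fixed.

\subsection{D.E.L. as a first order recurrence}

Put $\mu=\omega/M$, $K=N_-+N_+$ and $(Sx)_j=x_{j+1}$. Consider the system
\begin{equation}
\sigma(S)x=\mu y,\qquad \sigma(S^{-1})y=\mu x.
\label{rec}
\end{equation}
Its two equations of index $j$ read $\mathbf{v}_{j+1}=A(\mu)\mathbf{v}_j$, where $A$ is affine in $\mu$ and
\[
\mathbf{v}_j=(x_{j-N_-},\ldots,x_{j+N_+-1};\ y_{j-N_+},\ldots,y_{j+N_--1})\in\mathbb{C}^{2K}.
\]
We write $B_-\mathbf{v}_0=0$ and $B_+\mathbf{v}_{n+1}=0$ for the two sets of $K$ conditions
\begin{align}
x_j&=0\quad(-N_-\leq j<\nu),& y_j&=0\quad(\nu-N_+\leq j<0),\label{left}\\
x_{n+j}&=0\quad(-\nu<j\leq N_+),& y_{n+j}&=0\quad(0<j\leq N_--\nu).\label{right}
\end{align}

\begin{lemma}\label{shoot}
With a sign independent of $\mu$,
\[
\mu^{2\nu}\det(\tra{T}T-\mu^2)=\pm(\gamma_{-N_-}\gamma_{N_+})^{n+1-\nu}\det\begin{pmatrix}B_-\\B_+A(\mu)^{n+1}\end{pmatrix}.
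\]
\end{lemma}

\begin{proof}
The equations (\ref{rec}) of indices $0,\ldots,n$, with (\ref{left}) and (\ref{right}), form a square system. We compute its determinant in two ways. Solving forward from $\mathbf{v}_0$ gives $\pm(\gamma_{-N_-}\gamma_{N_+})^{n+1}$ times the determinant on the right.

Alternatively, remove the unknowns which are set to zero. If $\nu=1$, the unknowns $y_{-N_+}$ and $y_{n+N_-}$ occur only in the second equation of index $0$ and of index $n$ respectively. Removing them gives a factor $\pm\gamma_{-N_-}\gamma_{N_+}$. What remains is $Tx=\mu y$, $\tra{T}y=\mu x$, whose determinant is $\pm\mu^{2\nu}\det(\tra{T}T-\mu^2)$.
\end{proof}

The matrix $A(0)$ is the direct sum of the companion matrices of $\sigma(z)$ and $\sigma(1/z)$. It is invertible and its eigenvalues on $\bU$ are semisimple. For small $\mu$, Riesz projectors give holomorphic bases $X_-(\mu)$, $X_0(\mu)$, $X_+(\mu)$ of the invariant subspaces of $A(\mu)$ which come from the eigenvalues of $A(0)$ inside, on and outside $\bU$. Their dimensions are $K-m$, $2m$ and $K-m$. We write $AX_\bullet=X_\bullet\Lambda_\bullet$.

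For $u,w\in\mathbb{C}^\cZ$, we let $X_0(0)(u,w)$ be the vector $\mathbf{v}_0$ of the solution
\begin{equation}
x_j=\sum_{\zeta\in\cZ}u_\zeta\zeta^j,\qquad y_j=\sum_{\zeta\in\cZ}w_\zeta\zeta^{-j}.
\label{amp}
\end{equation}
To continue $X_0$ to $\mu\neq0$, we use one projector for each eigenvalue of $A(0)$ on $\bU$. Then $\Lambda_0(\mu)$ is block diagonal and $\Lambda_0(0)=\mathrm{diag}(\mathbf{z},\mathbf{z}^{-1})$. Let $H$ be the matrix for which $\frac{d}{dt}(u,w)=\omega H(u,w)$ is the system
\begin{equation}
c_\zeta\dot u_\zeta=\omega\,w_{1/\zeta},\qquad c_\zeta\dot w_\zeta=-\omega\,u_{1/\zeta},\qquad\zeta\in\cZ,
\label{ode}
\end{equation}
the right-hand sides being $0$ when $1/\zeta\notin\cZ$.

\begin{lemma}\label{centre}
Uniformly for bounded $\omega\in\mathbb{C}$,
\[
\Lambda_0(\omega/M)^{n+1}=\Lambda_0(0)^{n+1}e^{\omega H}+O(1/M).
\]
\end{lemma}

\begin{proof}
The block attached to an eigenvalue $z\in\bU$ is $z\exp G(\mu)$, with $G$ holomorphic and $G(0)=0$. Let $\mathsf{x}(\mu)$ and $\mathsf{y}(\mu)$ be the linear forms giving $x_0$ and $y_0$ on this block. By (\ref{rec}),
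\[
\mathsf{x}(\mu)\,\sigma(ze^{G(\mu)})=\mu\,\mathsf{y}(\mu),\qquad \mathsf{y}(\mu)\,\sigma(z^{-1}e^{-G(\mu)})=\mu\,\mathsf{x}(\mu).
\]
Here $\mathsf{x}(0)$ and $\mathsf{y}(0)$ are the coordinates $u_z$ and $w_{1/z}$, an absent coordinate being $0$. Differentiate at $\mu=0$. We get $c_z\mathsf{x}(0)G'(0)=\mathsf{y}(0)$ if $z\in\cZ$, and $-c_{1/z}\mathsf{y}(0)G'(0)=\mathsf{x}(0)$ if $1/z\in\cZ$. So $G'(0)$ is the corresponding block of $H$. Finally, $(n+1)G(\omega/M)=\omega G'(0)+O(1/M)$.
\end{proof}

\subsection{The conditions at the end points}

Define
\begin{align*}
V_\pm&=\Big\{u\in\mathbb{C}^\cZ:\ \sum_\zeta\beta_\pm(\zeta)\zeta^{\pm l}u_\zeta=0\ \mbox{ for }1-\nu\leq l\leq\kappa_\pm\Big\},\\
L_\pm&=\Big\{(u,w):\ u\in V_\pm,\ \sum_\zeta c_\zeta w_\zeta u'_\zeta=0\ \mbox{ for all }u'\in V_\pm\Big\}.
\end{align*}
The equations of $V_\pm$ are of Vandermonde type and have maximal rank. Both spaces $L_\pm$ have dimension $m$.

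A \emph{left layer} is a solution of (\ref{rec}) with $\mu=0$ which satisfies (\ref{left}) and tends to $0$ as $j\to+\infty$. Left layers form a space of some dimension $d_-$, with the bilinear form $\sum_{j\geq0}(x_jx'_j+y_jy'_j)$. Right layers, their dimension $d_+$ and their form are defined by the reflection $j\mapsto n-j$. We call the operator \emph{regular} if both forms are nondegenerate. Real operators are regular, since the forms are positive definite on real layers.

\begin{lemma}\label{ends}
Let the operator be regular. After a constant invertible operation on the rows, and another one on the columns of $X_-$,
\[
\big(B_-X_-(0)\ \big|\ B_-X_0(0)\big)=\left(\begin{array}{cc|c}I&0&*\\0&0&0\\0&0&C_-\end{array}\right),
\]
where $C_-$ is an $m\times2m$ matrix with kernel $L_-$. The middle block has size $d_-\times d_-$, and its derivative with respect to $\mu$ at $0$ is invertible. The same holds for $(B_+X_+\,|\,B_+X_0\Lambda_0)$, with a matrix $C_+$ whose kernel is $L_+$. Moreover
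\[
d_\pm=\max(0,\,-\kappa_\pm-\nu,\ \kappa_\pm+\nu-m).
\]
\end{lemma}

\begin{proof}
The reflection $j\mapsto n-j$ changes $\sigma(z)$ into $\sigma(1/z)$, so it is enough to treat the left end. Put $k=\kappa_-+\nu$.

Let $\mu=0$. The solutions $x$ which decay, or stay bounded, as $j\to+\infty$ form spaces of dimensions $n_-$ and $n_-+m$. For $y$ the dimensions are $n_+$ and $n_++m$. Each is the solution space of a scalar recurrence with constant coefficients and nonzero characteristic roots. Prescribing $e$ consecutive zeros therefore lowers its dimension by $e$, or to $0$. Under (\ref{left}) the four dimensions become $(-k)^+$, $(m-k)^+$, $(k-m)^+$ and $k^+$. This gives $d_-$.

A bounded solution is the sum of (\ref{amp}) and a decaying one. By the count above, the bounded solutions satisfying (\ref{left}) have amplitudes $u$ filling a space of dimension $\dim V_-$, and amplitudes $w$ filling a space of dimension $m-\dim V_-$. The operator $\beta_-(S)$ kills the decaying part of $x$, and $(\beta_-(S)x)_j=0$ for $-\kappa_-\leq j<\nu$. Hence the first space is $V_-$. Next, (\ref{left}) gives
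\begin{equation}
\sum_{l\geq\nu}\gamma_{l-j}x_l=0\quad(j\geq0),\qquad \sum_{j\geq0}\gamma_{l-j}y_j=0\quad(l\geq\nu).
\label{half}
\end{equation}
So $\sum_{j\geq0,\,l\geq\nu}(\rho^j-\rho^l)\gamma_{l-j}y_jx_l=0$ for $0<\rho<1$. As $\rho\to1$, this sum tends to $\sum_\zeta c_\zeta w_\zeta u_\zeta$. By dimension, the pairs $(u,w)$ fill $L_-$.

Now fix a left layer $(x',y')$. For small $\mu$, let $(x,y)$ solve (\ref{rec}) with $\mathbf{v}_0$ in the span of $X_-(\mu)$ and $X_0(\mu)$. The following series converge absolutely, and
\begin{equation}
\mu\sum_{j\geq0}(x'_jx_j+y'_jy_j)=\sum_{l\geq\nu}x'_l(\sigma(S^{-1})y)_l+\sum_{j\geq0}y'_j(\sigma(S)x)_j .
\label{green}
\end{equation}
Exchange the summations on the right and apply (\ref{half}) to $(x',y')$. Only the entries of $x$ and $y$ listed in (\ref{left}) remain. So the right-hand side is a linear form in $B_-\mathbf{v}_0$, independent of $\mu$.

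A basis of layers thus gives $d_-$ combinations of rows which vanish at $\mu=0$. By (\ref{green}), their derivative on $\ker B_-X_-(0)$ is the Gram matrix of that basis. It is invertible, so these combinations are independent. We take them as the middle rows, and a basis of $\ker B_-X_-(0)$ as the middle columns. The last $m$ rows complete the middle ones to a basis of the annihilator of the range of $B_-X_-(0)$. The first rows are chosen dual to the first columns. Then $\ker C_-$ is the space of amplitudes found above.
\end{proof}

\subsection{Asymptotics of the determinant}

For $g\in\bG$ we set
\[
\Delta(\omega,g)=\det\begin{pmatrix}C_-\\C_+\,\mathrm{diag}(g,g^{-1})\,e^{\omega H}\end{pmatrix}.
\]
It vanishes exactly when (\ref{ode}) has a nonzero solution such that
\begin{equation}
(u(0),w(0))\in L_-,\qquad (g\,u(1),g^{-1}w(1))\in L_+ .
\label{bc}
\end{equation}

\begin{theorem}\label{det}
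Let the operator be regular. There are $c>0$ and functions $f_M$, holomorphic and without zeros in $|\omega|<cM$, such that
\begin{equation}
f_M(\omega)\,\omega^{2\nu}\det\Big(\tra{T}T-\frac{\omega^2}{M^2}\Big)=\omega^{d_-+d_+}\Delta(\omega,\mathbf{z}^n)+O(1/M)
\label{asym}
\end{equation}
uniformly for bounded $\omega$. If no function $\Delta(\cdot,g)$ with $g\in\bG$ vanishes identically, then $\cR^\nu$ is the set of their positive zeros.
\end{theorem}

\begin{proof}
Multiply the matrix of Lemma \ref{shoot} on the right by the invertible matrix $(X_-,X_0,X_+\Lambda_+^{-n-1})$. For bounded $\omega$, the product has bounded entries and differs by an exponentially small matrix from
\[
\begin{pmatrix}B_-X_-&B_-X_0&0\\0&B_+X_0\Lambda_0^{n+1}&B_+X_+\end{pmatrix}.
\]
Apply the operations of Lemma \ref{ends} at both ends, and divide the $d_-+d_+$ middle columns by $\mu$. Up to $O(1/M)$, the middle rows then vanish outside the two middle blocks, which are constant and invertible. Expand along these rows, and then along the columns of the two identity blocks. By Lemma \ref{centre}, the determinant is
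\[
\mu^{d_-+d_+}\big(c'\Delta(\omega,\mathbf{z}^n)+O(1/M)\big),\qquad c'\neq0.
\]
This proves (\ref{asym}). The last assertion follows from Hurwitz's theorem along the subsequences on which $\mathbf{z}^n$ converges.
\end{proof}

\section{Resonances of three-term operators}

In the notation of \cite{RS2} these operators are $\Box_\varepsilon^{[r,s]}$, with
\[
\sigma(z)=(z-1)(r+s/z),\qquad r+s=1,\quad rs\neq0.
\]
The second zero $-s/r$ lies on $\bU$ if and only if $r=\frac12+ik$ with $k$ real. For $k\neq0$ it equals $e^{\pm i\pi\alpha}$, where
\[
\cot\frac{\pi\alpha}{2}=2|k|,\qquad 0<\alpha<1.
\]
For $e\in\{0,1\}$, let $\cS_e(\alpha)$ be the set of finite limit points of $q(q\alpha-p)$, where $p,q$ are integers, $q\to+\infty$ and $p\equiv e$ modulo $2$. Put $\cS=\cS_0\cup\cS_1$. This set is a classical object. As far as we know, part (c) below goes back to Lekkerkerker \cite{Lek}; see \cite{PSZ} for its role in another spectral problem. We include the proof.

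\begin{lemma}\label{cf}
{\rm(a)} If $\alpha$ is rational, $\cS\subset\{0\}$. Otherwise $\cS_0$ is infinite.

{\rm(b)} For almost all $\alpha$, $\cS_0=\mathbb{R}$.

{\rm(c)} For irrational $\alpha$, the set $\cS$ has no accumulation point if and only if $\alpha$ is quadratic.
\end{lemma}

\begin{proof}
For rational $\alpha$, the nonzero values of $|q\alpha-p|$ are bounded below. Let $\alpha$ be irrational, with convergents $p_j/q_j$, complete quotients $\alpha_j$ and partial quotients $a_j=\lfloor\alpha_j\rfloor$. For $(p,q)=X(p_j,q_j)+Y(p_{j-1},q_{j-1})$, the number $q(q\alpha-p)$ equals
\[
Q_j(X,Y)=\delta_j\Big(X+\frac{q_{j-1}}{q_j}Y\Big)(X-\alpha_{j+1}Y),\qquad \delta_j=\frac{(-1)^j}{\alpha_{j+1}+q_{j-1}/q_j}.
\]
Take $Y=0$ and $X$ even. If $\delta_j$ has a limit point $\delta\neq0$, then $\cS_0$ contains $4l^2\delta$ for all $l\geq1$. If $\delta_j\to0$ along a subsequence of constant sign, we let $X$ depend on $j$ and find that $\cS_0$ contains the half-line of that sign. This proves (a). For almost all $\alpha$, every finite block occurs in $(a_j)$, by ergodicity of the Gauss map. Then $a_{2j}$ and $a_{2j+1}$ are both unbounded, and (b) follows.

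Let $\alpha$ be quadratic, with conjugate $\alpha'$, and let $A$ be the leading coefficient of its minimal polynomial over $\mathbb{Z}$. The number $A\,q(q\alpha-p)(\alpha'-p/q)$ is an integer. Hence $A(\alpha'-\alpha)\cS\subset\mathbb{Z}$.

Conversely, suppose that $\cS$ has no accumulation point. It contains no half-line, so the $a_j$ are bounded and $|\delta_j|$ is bounded below. The bounded sequences $Q_j(1,0)$, $Q_j(0,1)$, $Q_j(1,1)$ have finitely many limit points, and so do the forms $Q_j$. Since $\alpha_{j+1}$ is the larger root of $Q_j(X,1)$, the set $\Xi$ of limit points of $\alpha_j$ is finite. Its elements are irrational, because the irrationals with partial quotients between $1$ and a given bound form a compact set. So $\lfloor\cdot\rfloor$ and the map $G(\xi)=1/(\xi-\lfloor\xi\rfloor)$ are continuous at the points of $\Xi$, and $G(\Xi)\subset\Xi$. Let $\xi_j\in\Xi$ be nearest to $\alpha_j$. For large $j$ we have $\xi_{j+1}=G(\xi_j)$ and $a_j=\lfloor\xi_j\rfloor$. Thus $(a_j)$ is eventually periodic and $\alpha$ is quadratic.
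\end{proof}

For $\omega>0$ and $e\in\{0,1\}$ we put
\[
\Phi_e(\omega)=\frac1\pi\left(\frac{\omega^2}{2\sin\pi\alpha}+\omega\cot\frac{\pi\alpha}{2}\,\tan\frac{\omega-e\pi}{2}\right).
\]

\begin{theorem}\label{three}
If $|r|\neq|s|$ or $r=s$, then $\cR^1=\pi\mathbb{N}^\star$ and $\cR=\frac\pi2\mathbb{N}^\star$. In the remaining case $r=\frac12+ik$, $k\in\mathbb{R}\setminus\{0\}$, we have
\begin{equation}
\cR=\cR^1=\pi\mathbb{N}^\star\ \cup\ \Phi_0^{-1}(\cS_0(\alpha))\ \cup\ \Phi_1^{-1}(\cS_1(\alpha)),
\label{R3}
\end{equation}
and the following hold.
\begin{enumerate}
\item[{\rm(a)}] $\cR$ is discrete if and only if $\alpha$ is rational.
\item[{\rm(b)}] $\cR$ has no accumulation point outside $\pi\mathbb{Z}$ if and only if $\alpha$ is rational or quadratic.
\item[{\rm(c)}] $\cR=]0,\infty[$ for almost all $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $|r|\neq|s|$. Then $m=1$ and $\{\kappa_-,\kappa_+\}=\{0,1\}$. For $\nu=0$ there is no layer. One of the spaces $V_\pm$ is $\{0\}$ and the other is $\mathbb{C}$, so $\Delta$ is a nonzero multiple of $\cos\omega$. For $\nu=1$ the only layers are the multiples of a geometric sequence, of ratio $\xi$ say, on which the form takes the value $1/(1-\xi^2)\neq0$. Both spaces $V_\pm$ vanish, and $\Delta$ is a nonzero multiple of $\sin\omega$.

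Let $r=s$. Then $\cZ=\{1,-1\}$, $c_{\pm1}=\pm1$ and $\kappa_\pm=1$. For $\nu=1$ we have $V_\pm=\{0\}$, which gives $\sin\omega=0$. For $\nu=0$, conditions (\ref{bc}) say that $u_1-u_{-1}$ and $\dot u_1+\dot u_{-1}$ vanish at $0$, and that $u_1-g_{-1}u_{-1}$ and $\dot u_1+g_{-1}\dot u_{-1}$ vanish at $1$. This gives $\sin\omega=0$ if $g_{-1}=1$ and $\cos\omega=0$ if $g_{-1}=-1$. In all these cases Theorem \ref{det} applies.

From now on $\cZ=\{1,\zeta\}$ with $\zeta=e^{\pm i\pi\alpha}$, and $\kappa_\pm=1$. For $\nu=0$ there is no layer, and $u_\zeta,w_\zeta$ are constant in (\ref{ode}). Eliminating them from (\ref{bc}) leaves
\[
u_1(1)=\eta\,u_1(0),\qquad w_1(1)=\eta^{-1}w_1(0),\qquad \eta=\zeta^2g_\zeta\in\bU .
\]
A nonzero solution exists if and only if $\cos\omega\cdot\mathrm{Re}\,\eta=1$. Hence $\cR^0\subset\pi\mathbb{N}^\star$.

For $\nu=1$ the function $\Delta$ vanishes identically, and we compute to the next order. Here $\tra{T}T$ is the pentadiagonal Toeplitz matrix with symbol
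\[
f(\theta)=\sigma(e^{i\theta})\sigma(e^{-i\theta})=\frac{(1-\cos\theta)(\cos\theta-\cos\pi\alpha)}{\sin^2(\pi\alpha/2)} .
\]
Its eigenvectors are the solutions of a five-term recurrence with $x_{-1}=x_0=x_M=x_{M+1}=0$. We split them by parity, as is usual for such matrices \cite{BaG}. Put $q=M+1$, and let $\omega$ range over a small complex neighbourhood of a point $\omega_0>0$. For large $M$, the equation $f=\omega^2/M^2$ has four distinct roots $\pm\theta,\pm\vartheta$ modulo $2\pi$, holomorphic in $\omega$, with
\[
\theta=\frac\omega q+O(q^{-2}),\qquad \vartheta=\pi\alpha-\frac{\omega^2}{2q^2\sin\pi\alpha}+O(q^{-3}).
\]
The solutions which are even ($e=0$) or odd ($e=1$) about $M/2$ are the combinations of
\[
\cos\big((j-\tfrac M2)\theta-\tfrac{e\pi}2\big)\quad\mbox{and}\quad\cos\big((j-\tfrac M2)\vartheta-\tfrac{e\pi}2\big).
\]
Put $\Theta=(q\theta-e\pi)/2$ and $\Theta'=(q\vartheta-e\pi)/2$. Writing $x_M\pm x_{M+1}=0$, we find that $\omega\in\cR^1_M$ if and only if, for some $e$,
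\begin{equation}
\sin\Theta\,\cos\Theta'\,\tan\frac\theta2=\cos\Theta\,\sin\Theta'\,\tan\frac\vartheta2 .
\label{sec3}
\end{equation}

Let $\omega_0\in\pi\mathbb{N}^\star$, and choose $e$ such that $\cos\frac{\omega_0-e\pi}2=0$. Since $0<\alpha<1$, the sequence $\sin\frac\pi2(q\alpha-e)$ has a nonzero limit point. Along a subsequence, the difference of the two sides of (\ref{sec3}) tends uniformly to a nonzero multiple of $\cos\frac{\omega-e\pi}2$. Hurwitz's theorem gives $\omega_0\in\cR^1$.

Let $\omega_0\notin\pi\mathbb{Z}$. Then $\cos\Theta$ stays away from $0$, and (\ref{sec3}) is equivalent to
\begin{equation}
2q\tan\Theta'=2q\tan\frac\theta2\,\cot\frac\vartheta2\,\tan\Theta .
\label{tan}
\end{equation}
The right-hand side tends uniformly to $\omega\cot\frac{\pi\alpha}2\tan\frac{\omega-e\pi}2$. Let $p$ be an integer of parity $e$ nearest to $q\alpha$, and put $\delta=q(q\alpha-p)$. The left-hand side is
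\[
2q\tan\left(\frac{1}{2q}\Big(\pi\delta-\frac{\omega^2}{2\sin\pi\alpha}+O(q^{-1})\Big)\right).
\]
Along a subsequence, it is bounded if and only if $\delta$ is. In that case (\ref{tan}) takes the form $\Phi_e(\omega)=\delta+o(1)$, with a holomorphic and uniformly small error. So $\omega_0\in\cR^1$ implies $\Phi_e(\omega_0)\in\cS_e$ for some $e$. The converse follows from Hurwitz's theorem, since $\Phi_e$ is not constant. This proves (\ref{R3}).

The function $\Phi_e$ is analytic outside $\pi\mathbb{Z}$ and goes from $-\infty$ to $+\infty$ between two consecutive positive poles. With Lemma \ref{cf}, this gives (a), (c) and the sufficiency in (b). Finally, let $\cS_e$ accumulate at $\delta$. Between any two consecutive poles, $\cR$ then accumulates at a point where $\Phi_e=\delta$. The only multiple of $\pi$ in such an interval is its midpoint, and the values of $\Phi_e$ at the midpoints tend to infinity. So one of these accumulation points lies outside $\pi\mathbb{Z}$.
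\end{proof}

\section{Resonances of real operators}

In this section the operator is real. In the three lemmas, the zeros in $\cZ$ are simple. The set $\cZ$ is stable under conjugation, $c_{\bar\zeta}=\overline{c_\zeta}$, and $g_{\bar\zeta}=\overline{g_\zeta}$ for $g\in\bG$. Put
\[
\ell_\zeta=1/|c_\zeta|,\qquad \ell=\mathrm{diag}(\ell_\zeta),\qquad E(\omega)=e^{i\omega\ell}.
\]
Let $R_\pm$ be the unitary reflection equal to $I$ on $\ell^{-1/2}V_\pm$ and to $-I$ on its orthogonal complement. We define
\begin{equation}
F_\nu(\omega,g)=\det\big(I-R_-E(\omega)\,g^{-1}R_+g\,E(\omega)\big).
\label{secular}
\end{equation}
This is the secular function of a quantum graph with two vertices, joined by $m$ edges of lengths $\ell_\zeta$ and magnetic phases $g_\zeta$. When $\kappa_\pm\geq0$, we also let $D(g)$ be the $m\times m$ determinant with rows
\[
\big(\beta_-(\zeta)\zeta^{-l}\big)_\zeta\quad(1\leq l\leq\kappa_-),\qquad \big(\beta_+(\zeta)\zeta^{l}g_\zeta\big)_\zeta\quad(1\leq l\leq\kappa_+).
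\]

\begin{lemma}\label{graph}
The functions $F_\nu(\cdot,g)$ and $\Delta(\cdot,g)$ have the same zeros, with the same multiplicities. These zeros are real and symmetric about $0$. The multiplicity of $0$ is $\dim\ker(I-R_-g^{-1}R_+g)$. If $\kappa_\pm\geq0$, then $|F_0(0,g)|=c|D(g)|^2$, with $c>0$ independent of $g$.
\end{lemma}

\begin{proof}
Put $U_\zeta=\ell_\zeta^{-1/2}u_\zeta$ and $W_\zeta=\ell_\zeta^{1/2}\,\overline{c_\zeta}\,w_{\bar\zeta}$. System (\ref{ode}) becomes
\begin{equation}
\dot U=\omega\ell W,\qquad \dot W=-\omega\ell U.
\label{UW}
\end{equation}
The coefficients of $\beta_\pm$ are real, so $V_\pm$ is stable under $u\mapsto(\overline{u_{\bar\zeta}})_\zeta$. Hence $(u,w)\in L_\pm$ means that $U$ belongs to $\ell^{-1/2}V_\pm$ and that $W$ is orthogonal to this space. For $Z^\pm=U\mp iW$ we have $Z^\pm(1)=E^{\pm1}Z^\pm(0)$, and (\ref{bc}) reads
\[
Z^+(0)=R_-Z^-(0),\qquad Z^-(1)=g^{-1}R_+g\,Z^+(1).
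\]
Eliminating $Z^-(0)$ shows that $\Delta$ is $F_\nu$ times an entire function without zeros. For non-real $\omega$, one of $E^{\pm1}$ is a strict contraction, so $F_\nu\neq0$. The symmetry follows from (\ref{asym}), since $\det(\tra{T}T-\omega^2/M^2)$ is even in $\omega$.

Write $R'=g^{-1}R_+g$. We have
\[
R_-ER'E=R_-R'\big(I+i\omega(R'\ell R'+\ell)+O(\omega^2)\big).
\]
Here $R_-R'$ is unitary and $R'\ell R'+\ell$ is positive definite. Splitting $\mathbb{C}^\cZ$ into $\ker(I-R_-R')$ and its orthogonal complement gives the multiplicity of $0$.

Finally, let $\nu=0$ and $\kappa_\pm\geq0$. Let the $\kappa_\pm$ columns of $Y_\pm$ be an orthonormal basis of $(\ell^{-1/2}V_\pm)^\perp$. Then
\[
R'-R_-=2\,(Y_-,\ g^{-1}Y_+)\,(Y_-,\ -g^{-1}Y_+)^*,
\]
so $|F_0(0,g)|=2^m|\det(Y_-,g^{-1}Y_+)|^2$. The rows of $Y_\pm^*\ell^{-1/2}$ are another basis of the equations of $V_\pm$, and the last assertion follows.
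\end{proof}

We say that a subset of $]0,\infty[$ \emph{has recurrent bands} if, for some $\delta,L>0$, every interval of length $L$ in $]0,\infty[$ has a subinterval of length $\delta$ lying in the set.

If $\bG$ is infinite, it is a Lie group of positive dimension. We then fix a real diagonal matrix $h\neq0$ such that $e^{i\lambda h}\in\bG$ for all real $\lambda$. It satisfies $h_{\bar\zeta}=-h_\zeta$, so its trace is $0$.

\begin{lemma}\label{move}
Let $g\in\bG$. If the zeros of $F_\nu(\cdot,ge^{i\lambda h})$, counted with multiplicity, depend on $\lambda$, then $\cR^\nu$ has recurrent bands.
\end{lemma}

\begin{proof}
There are $\omega_0$ and $\lambda_0$ such that the multiplicity of $\omega_0$ is not constant in any neighbourhood of $\lambda_0$. Choose a disc about $\omega_0$ whose boundary carries no zero for $\lambda=\lambda_0$. In $F_\nu(\omega,ge^{i\lambda h})$, replace $E(\omega)$ by $\eta E(\omega)$, where $\eta$ is diagonal and unitary. The zeros are still real. For $(\lambda,\eta)$ near $(\lambda_0,I)$, those in the disc are constant in number, and in increasing order they are continuous functions $\omega_j(\lambda,\eta)$.

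One of the functions $\omega_j(\cdot,I)$ is not constant. By the intermediate value theorem, the range of $\omega_j(\cdot,\eta)$ contains a fixed interval $J$ for all $\eta$ close to $I$. Since $E$ is almost periodic, the real $\tau$ for which $E(\tau)$ is that close to $I$ form a set with bounded gaps. Now $E(\tau)E(\omega)=E(\tau+\omega)$. By Theorem \ref{det} and Lemma \ref{graph}, the positive part of $\tau+J$ lies in $\cR^\nu$ for each such $\tau$.
\end{proof}

We still have to show that the phases cannot cancel out of (\ref{secular}), whatever the multiplicative relations among the zeros.

\begin{lemma}\label{hankel}
Let $\bG$ be infinite and $\kappa_\pm\geq1$. For some $n\in\mathbb{Z}$, the function $\lambda\mapsto|D(\mathbf{z}^ne^{i\lambda h})|$ is not constant.
\end{lemma}

\begin{proof}
Conjugation permutes the columns of $D$, so $\overline D=\pm D$ on $\bG$ with a fixed sign. It is therefore enough to show that $D(\mathbf{z}^ne^{i\lambda h})$ is not constant.

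For $I\subset\cZ$, let $v(I)$ be the Vandermonde determinant of $I$. Let $\epsilon_I$ be the sign attached to $I$ in Laplace's expansion. Then
\[
\epsilon_I\,v(I)\,v(\cZ\setminus I)=\pm\,v(\cZ)\,v(I)^2\prod_{\zeta\in I}\ \prod_{\zeta'\in\cZ\setminus\{\zeta\}}(\zeta-\zeta')^{-1},
\]
with a sign depending only on $|I|$. Expanding $D$ along its last $\kappa_+$ rows, we get
\[
D(g)=c\sum_{|I|=\kappa_+}v(I)^2\prod_{\zeta\in I}\eta_\zeta g_\zeta ,
\]
where $c$ and the $\eta_\zeta$ are nonzero constants.

For $g=\mathbf{z}^ne^{i\lambda h}$, the term of $I$ has frequency $\sum_Ih_\zeta$ in $\lambda$. The largest of these frequencies is positive, because $h\neq0$ has trace $0$ and $0<\kappa_+<m$. Let $h_*$ be the $\kappa_+$-th largest entry of $h$, and put
\[
I_0=\{\zeta:h_\zeta>h_*\},\qquad \cZ_*=\{\zeta:h_\zeta=h_*\},\qquad k=\kappa_+-|I_0|.
\]
Then $1\leq k\leq|\cZ_*|$, and the largest frequency comes from the unions of $I_0$ with $k$ elements of $\cZ_*$. By the Cauchy-Binet formula, its coefficient is a nonzero multiple of
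\[
P_k(n)=\det(\rho_{n+j+l})_{0\leq j,l<k},\qquad \rho_n=\sum_{\zeta\in\cZ_*}\eta_\zeta\,\zeta^n\prod_{\zeta'\in I_0}(\zeta-\zeta')^2 .
\]

We conclude with the classical argument for Hankel determinants. Let $k$ now be the smallest index for which $P_k$ vanishes on $\mathbb{Z}$, and suppose $k\leq|\cZ_*|$. Then $k\geq2$, and the Desnanot-Jacobi identity gives
\[
P_{k-1}(n)P_{k-1}(n+2)=P_{k-1}(n+1)^2 .
\]
A zero of $P_{k-1}$ would spread to both neighbours, and then to $\mathbb{Z}$. So $P_{k-1}$ has no zero. Among the vectors $(\rho_n,\ldots,\rho_{n+k-1})$, any $k-1$ consecutive ones are therefore independent, and any $k$ consecutive ones are dependent. They all lie in one hyperplane. Its equation gives a nonzero polynomial of degree less than $k$ which vanishes on $\cZ_*$, a contradiction.
\end{proof}

\begin{theorem}\label{real}
Let the operator be real. If $\sigma$ has a multiple zero on $\bU$, then $\cR^0=\cR^1=]0,\infty[$. Otherwise
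\begin{equation}
\cR^\nu=\{\omega>0:\ F_\nu(\omega,g)=0\mbox{ for some }g\in\bG\},
\label{Rreal}
\end{equation}
and the following hold.
\begin{enumerate}
\item[{\rm(a)}] If $\cZ$ consists of roots of unity, or if $\min(\kappa_-,\kappa_+)\leq0$, then $\cR$ is discrete.
\item[{\rm(b)}] In every other case $\cR^0$, and hence $\cR$, has recurrent bands.
\item[{\rm(c)}] Suppose that $N_-=N_+$, that all the zeros of $\sigma$ lie on $\bU$, and that one of them is not a root of unity. Then $\cR^1$ also has recurrent bands, and it contains an interval $]0,\omega_0]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\zeta\in\cZ$ be multiple and let $\omega>0$. For large $M$, choose $z_M\in\bU$ tending to $\zeta$ such that $\sigma(z_M)=e^{i\psi_M}\omega/M$ with $\psi_M$ real. Take a smooth $\varphi\neq0$ with compact support in $]0,1[$. Put $x_j=\varphi(j/M)z_M^j$ and $y_j=e^{i\psi_M}x_j$. Since $\sigma'(z_M)\to0$, Taylor's formula shows that the entries of $Tx-(\omega/M)y$ and $\tra{T}y-(\omega/M)x$ are uniformly $o(1/M)$. So the real symmetric operator $(x,y)\mapsto(\tra{T}y,Tx)$ has an eigenvalue $(\omega+o(1))/M$. Its square is an eigenvalue of $\tra{T}T$, and $\omega\in\cR^\nu$.

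Let the zeros in $\cZ$ be simple. Formula (\ref{Rreal}) follows from Theorem \ref{det} and Lemma \ref{graph}.

(a) If $\bG$ is finite, (\ref{Rreal}) involves finitely many entire functions. If $\min\kappa_\pm\leq0$, then $\max\kappa_\pm\geq m$. So one of $V_\pm$ is $\{0\}$ and one of $R_\pm$ is $-I$. Since $g$ commutes with $E$, the function $F_\nu$ does not depend on $g$.

(b) Take $n$ as in Lemma \ref{hankel}, and suppose that the zeros of $F_0(\cdot,\mathbf{z}^ne^{i\lambda h})$ do not depend on $\lambda$. By Hadamard's theorem, two of these functions differ by a factor $e^{A+B\omega}$. Both tend to $1$ as $\mathrm{Im}\,\omega\to+\infty$, so they are equal. At $\omega=0$ this contradicts Lemmas \ref{graph} and \ref{hankel}. Thus Lemma \ref{move} applies.

(c) Write $N=N_\pm$. We have $m=2N$, $\kappa_\pm=N$ and $\beta_\pm=1$. Also $N\geq2$, because $\cZ$ contains $1$ and a pair of non-real points. For $\nu=1$ and $g=\mathbf{z}^{-N}$, the definitions give $g^{-1}V_+=V_-$. So $g^{-1}R_+g=R_-$, and $0$ is a zero of $F_1(\cdot,g)$ of multiplicity $m$.

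The $N+1$ equations of $V_-$ form a matrix whose maximal minors are all nonzero. If a diagonal unitary matrix preserves $V_-$, it multiplies all these minors by the same number. Since $N+1<m$, it is then scalar. Hence $e^{i\lambda h}$ does not preserve $V_-$ for small $\lambda\neq0$. By Lemma \ref{graph}, the multiplicity of $0$ in $F_1(\cdot,ge^{i\lambda h})$ is then less than $m$, and Lemma \ref{move} applies. Moreover, the $m$ zeros near $0$ are real and symmetric. The largest one is continuous in $\lambda$, vanishes at $\lambda=0$ and is positive for small $\lambda\neq0$. Its values cover an interval $]0,\omega_0]$.
\end{proof}

The normalization of $\sigma$ at $1$ was not used in Section 3 or in Lemma \ref{graph}. We can therefore state the case $\nu=0$ for Toeplitz matrices.

\begin{corollary}\label{toep}
Let $\sigma$ be a real two-sided Laurent polynomial with $m\geq1$ zeros on $\bU$, all simple. Let $s_1\leq s_2\leq\cdots$ be the singular values of its $M\times M$ Toeplitz matrix $T$, and put $d=\max(0,-\kappa_-,-\kappa_+)$. List the zeros of $F_0(\cdot,g)$ as $\pm\omega_j(g)$, with $0\leq\omega_1(g)\leq\omega_2(g)\leq\cdots$. Then $Ms_j\to0$ for $j\leq d$, and for each fixed $j\geq1$
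\[
M\,s_{d+j}=\omega_j(\mathbf{z}^{M-1})+o(1).
\]
In particular, $T$ is invertible for large $M$ with $\|T^{-1}\|=O(M)$ if and only if $\kappa_\pm\geq0$ and $D$ has no zero on $\bG$.
\end{corollary}

\begin{proof}
Here $d_-=d_+=d$. The function $F_0(\cdot,g)$ is an exponential sum with at least two terms, so it has infinitely many zeros. By Hurwitz's theorem the $\omega_j$ are continuous on $\bG$. The same theorem, applied to (\ref{asym}) along subsequences, gives the asymptotics. When $d=0$, Lemma \ref{graph} shows that $\omega_1(g)=0$ if and only if $D(g)=0$.
\end{proof}

\begin{remark}\rm
The two mechanisms are seen by very different sets of time steps. The sequence $\mathbf{z}^n$ is equidistributed in $\bG$, so each frequency in (\ref{Rreal}) is approached within any given distance for a positive proportion of the integers $M$. In Theorem \ref{three} with $\alpha$ irrational, a non-classical frequency is approached only when $(M+1)\alpha$ is within $O(1/M)$ of an integer. Such $M$ have density zero.
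\end{remark}

\section{Two examples}

\subsection{Cresson's operator}

For $r=(1-i)/2$ we have $\alpha=\frac12$ and $\cS_0=\cS_1=\{0\}$. By (\ref{R3}), $\cR$ consists of $\pi\mathbb{N}^\star$ and of the positive roots of
\[
\cot\frac\omega2=\frac\omega2,\qquad \tan\frac\omega2=-\frac\omega2 .
\]
These are reached along $M\equiv1$ and $M\equiv3$ modulo $4$ respectively. The lowest one is $\omega\approx1.7207$, well below the first classical resonance $\pi$. As a check, for $M=5$ the matrix $\tra{T}T$ has the eigenvalue $(\sqrt{10}-3)/2$, whose square root times $M+1$ is about $1.709$.

\subsection{The five-point least squares derivative}

Take
\[
(\gamma_{-2},\ldots,\gamma_2)=\tfrac1{10}(-2,-1,0,1,2).
\]
The zeros are $1$, $-1$ and $e^{\pm i\theta}$ with $\cos\theta=-\frac14$, and the lengths are $1,\frac53,\frac43,\frac43$. Since $2\cos\theta$ is not an algebraic integer, $e^{i\theta}$ is not a root of unity.

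On the Dirichlet grid, $V_\pm$ is spanned by $(\zeta^{\mp1}/c_\zeta)_\zeta$. Suppose that no $\sin\omega\ell_\zeta$ vanishes. Solving (\ref{UW}) in terms of $U(0)$ and $U(1)$ shows that $F_1(\omega,\mathbf{z}^M)=0$ if and only if
\[
\sum_\zeta\ell_\zeta\,\frac{\cos\omega\ell_\zeta\mp\zeta^{M+2}}{\sin\omega\ell_\zeta}=0
\]
for one of the signs. For even $M$ and the upper sign, this is
\[
\cos(M+2)\theta=\cos\frac{4\omega}3-\frac18\sin\frac{4\omega}3\left(3\tan\frac\omega2+5\tan\frac{5\omega}6\right).
\]
The left-hand side is dense in $[-1,1]$. On $[0,1]$ the right-hand side decreases from $1$ to about $-0.63$. Hence $]0,1]\subset\cR^1$.

\medskip

We end with three questions which are not settled here. The first is to find $\cR$ for complex operators with more than three terms when $\Delta$ vanishes identically. The second is whether $\cR^1$ has bands for every real operator with $\bG$ infinite and $\kappa_\pm\geq2$; Theorem \ref{real}(c) assumes $N_-=N_+$ and no zeros off $\bU$. The third is to extend Theorem \ref{det} to time-dependent quadratic lagrangians, which would give a theory of conjugate points for D.E.L.

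\end{document}
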